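# Information and pre-trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences (DiD) studies use pre-trends to judge parallel trends, although the units that choose treatment may have advance information about their outcomes. We determine when this practice is valid whatever the units know. Units choose an adoption date optimally, their costs depend arbitrarily on fixed effects, and they receive arbitrary signals about future shocks. Suppose that payoffs are linear in conditionally normal shocks. Then pre-trends bound the violation of parallel trends for all information sets if and only if the part of the payoff predicted by pre-treatment changes has a larger variance than the part that past shocks cannot predict. If it has a smaller variance, exactly parallel pre-trends are compatible with arbitrarily large bias. With one adoption date, the attainable event-study paths form an explicit cone, which yields sharp closed-form bounds on the bias of DiD. For that design we also treat heterogeneous payoffs and nonnormal shocks.

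**Keywords:** difference-in-differences, information design, optimal stopping, partial identification, pre-trends, staggered adoption

**JEL Codes:** C21, C23, D83

> *In observational settings, treatment is often a dynamic choice made or influenced by rational actors, such as policy-makers, firms, or individual agents.*
> (Marx, Tamer, and Tang, 2024)

## 1 Introduction

This paper determines when pre-trends are evidence about parallel trends if the researcher does not know what the units knew when they chose treatment.

Ghanem, Sant'Anna, and Wüthrich (2022) fix the units' information set and characterize when parallel trends holds for every selection rule based on it. Applying their conditions requires a stand on that information set, which is rarely observed. If it may contain news about post-treatment shocks, their bias decomposition has a term that can be benchmarked but not bounded. Applied researchers rely on pre-trends instead, and Ghanem, Sant'Anna, and Wüthrich (2026) show that these can be uninformative. This leaves two questions. When do small pre-trends guarantee a small bias? How large can the bias be?

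We answer both by fixing what the units want and letting what they know be arbitrary. A unit solves an optimal stopping problem whose payoff is linear in its outcome shocks. It knows its own past and may learn anything else about its shocks, up to the entire future. Its costs may depend on its fixed effect and change over time.

The main result is a necessary and sufficient condition for the post-treatment violation of parallel trends to be bounded by a multiple of the pre-trends, uniformly over information sets and costs. For each comparison between adopting now and waiting, it requires

$$
\operatorname{Var}(\text{payoff predicted by pre-treatment changes})>\operatorname{Var}(\text{payoff not predicted by past shocks}).
$$

Under this condition, parallel pre-trends imply parallel trends for every cohort and horizon. If the inequality is reversed, rational units can produce exactly parallel pre-trends together with a bias of any size.

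The condition translates into a minimum number of pre-treatment periods. Suppose that shocks follow a random walk and units select on undiscounted gains over a ten-period horizon. Then five pre-treatment periods suffice and four do not.

With one adoption date we characterize all event-study paths that rational selection can generate. Up to closure, they are the paths produced by selecting on a linear index that is at least as correlated with the payoff as the best forecast from the past. This gives sharp bounds on the bias that need no sensitivity parameter for the units' information.

The proof of sufficiency rests on a comparison inequality between a sequential decision maker and one who sees the whole future of a less variable payoff. The proof of necessity constructs the least favorable information, which is a warning about a rare event.

### 1.1 Related literature

First, we build on work that studies DiD under explicit selection, including Ashenfelter and Card (1985), Heckman and Robb (1985), Chabé-Ferret (2015), Marx, Tamer, and Tang (2024), and the two papers above. That work derives the implications of specified information sets. Our results hold uniformly over information sets and cover cases in which parallel trends fails. Arkhangelsky and Hirshberg (2023) and Zhang (2026) use long panels to allow selection on both fixed effects and past outcomes, but they exclude advance information about shocks.

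Second, Manski and Pepper (2018) and Rambachan and Roth (2023) bound post-treatment violations using pre-trends and a constant chosen by the researcher. Wang, Sant'Anna, Chernozhukov, and Cinelli (2026) instead restrict the strength of omitted confounders. We show when optimizing behavior implies that a finite constant exists, and we compute the resulting bounds. Our results concern population pre-trends and are separate from the power problems in Roth (2022).

Third, we borrow from work on robustness to information. The idea of collecting the predictions of all information structures is due to Bergemann and Morris (2013, 2016). Dickstein and Morales (2018) and Gualdani and Sinha (2019) study choice models in which only a minimal information set is specified. We use the nonnegative value of information (Blackwell, 1953) and a signal construction in the spirit of Kamenica and Gentzkow (2011).

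Finally, Lemma 3.1 is a sequential counterpart of the inequality of Sudakov (1971) and Fernique (1975). Its proof adapts the smoothing and interpolation argument of Chatterjee (2005) to backward induction.

### 1.2 Notation

We omit the unit index. For the shock vector $\varepsilon$, let $\varepsilon^t=(\varepsilon_1,\dots,\varepsilon_t)$. Let $\mathcal L$ be the space of linear functions of $\varepsilon$, with inner product $\langle U,V\rangle=\operatorname{Cov}(U,V)$ and norm $\|U\|=\operatorname{sd}(U)$. Projections are orthogonal projections in $\mathcal L$, which equal conditional expectations under normality. We write $\mathcal C\vee U$ for the $\sigma$-field generated by $\mathcal C$ and $U$.

## 2 Setup, selection mechanism, and examples

There are $T$ periods, and no unit is treated in the first $T_0$, where $2\le T_0<T$. A unit's adoption date $G$ lies in a set $\mathcal A\subseteq\{T_0+1,\dots,T,\infty\}$ that contains $T_0+1$ and $\infty$, which stands for never adopting. Before date $G$ we observe the untreated outcome $Y_t(0)$.

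**Assumption OUT.** $Y_t(0)=\alpha+\lambda_t+\sigma\varepsilon_t$, where $\lambda_t$ is nonrandom and $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ positive definite. The pair $(\alpha,\sigma)$ is independent of $\varepsilon$, with $E|\alpha|<\infty$, $\sigma>0$, and $E[\sigma]=1$.

Serial correlation is unrestricted and stationarity is not required. The unit-specific scale $\sigma$ allows heavy-tailed outcomes.

Adopting at $g\in\mathcal A$ yields the payoff $\sigma W_g-\kappa_g$, where $W_g\in\mathcal L$. The cost $\kappa_g$ collects everything that is unrelated to the shocks.

**Assumption COST.** There are random vectors $\eta_g$, one for each finite $g\in\mathcal A$, such that $(\alpha,\sigma,(\eta_g)_g)$ is independent of $\varepsilon$. Let $\mathcal C_g$ be generated by $\alpha$, $\sigma$, and $(\eta_s)_{s\le g}$. Each $\kappa_g$ is $\mathcal C_g$-measurable, takes values in $(-\infty,\infty]$, and has an integrable negative part. Some stopping time of $(\mathcal C_g)$ has finite expected cost.

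An infinite cost means that an option is unavailable, which covers ineligibility and mandates. All stopping times take values in $\mathcal A$.

**Assumption INFO.** The information sets $\omega_g$ are increasing $\sigma$-fields such that, for finite $g$,
$$
\mathcal C_g\vee\varepsilon^{g-1}\subseteq\omega_g\subseteq\mathcal C_g\vee(\varepsilon,\nu),
$$
where $\nu$ is independent of $\mathcal C_\infty\vee\varepsilon$. The date $G$ maximizes $E[\sigma W_\tau-\kappa_\tau]$ over the stopping times $\tau$ of $(\omega_g)$.

The lower limit is no foresight and the upper limit is perfect foresight. Signals in between may be noisy or discrete, may depend on past outcomes, and may differ across units.

We call a specification of costs, information sets, and an optimal $G$ an *environment*. The law of $(\alpha,\sigma,\varepsilon)$ and the payoffs $(W_g)$ stay fixed as the environment varies. Selection on fixed effects is allowed throughout because costs can depend on $\alpha$.

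**Example 2.1 (Selection on expected untreated outcomes).** Let $T=T_0+1$. As in Example 2.1 of Ghanem, Sant'Anna, and Wüthrich (2022), a unit adopts when its expectation of $Y_{T_0}(0)+\beta Y_{T_0+1}(0)$ falls below a threshold, which we take to be independent of $\varepsilon$. Here $\beta\in(0,1]$, $W_{T_0+1}=-(\varepsilon_{T_0}+\beta\varepsilon_{T_0+1})$, and $W_\infty=0$. ∎

**Example 2.2 (Staggered selection on gains).** Let $\mathcal A=\{T_0+1,\dots,T,\infty\}$. Treatment offsets a fixed share of each later shock, in addition to effects unrelated to the shocks. Units maximize discounted gains net of costs. Up to scale, $W_g=-\sum_{t=g}^T\beta^t\varepsilon_t$ with $\beta\in(0,1]$, and $W_\infty=0$. ∎

Let $L_t=\varepsilon_t-\varepsilon_{T_0}$, and let $X=(L_t)_{t<T_0}$ collect the pre-treatment changes. Define
$$
D_{g,t}=\operatorname{Cov}\big(1\{G=g\},\,Y_t(0)-Y_{T_0}(0)\big)=E[1\{G=g\}\sigma L_t].
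$$
This is the share of cohort $g$ times the deviation of its untreated trend from the population trend. Set
$$
\Delta_{\rm pre}=\max_{g\in\mathcal A,\;t<T_0}|D_{g,t}|,\qquad
\Delta_{\rm post}=\max_{g\in\mathcal A,\;t>T_0}|D_{g,t}|.
$$
The first quantity is identified. The second is zero exactly when parallel trends holds from $T_0$ onward. We study the following relative magnitudes property.

**Condition RM.** There is $M<\infty$ such that $\Delta_{\rm post}\le M\Delta_{\rm pre}$ in every environment.

## 3 Necessary and sufficient conditions for informative pre-trends

### 3.1 A general necessary and sufficient condition

A *margin* is a pair $m=(g,q)$, where $g\in\mathcal A$ is finite and $q$ is a probability vector on $\{s\in\mathcal A:s>g\}$. It compares adopting at $g$ with waiting and then adopting at a date drawn from $q$. For any family $(V_g)_{g\in\mathcal A}$ in $\mathcal L$, write
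$$
V_m=V_g-\sum_{s>g}q_sV_s.
$$
Let $F_m$ be the projection of $W_m$ on $\varepsilon^{g-1}$, which is the forecast available to a unit without foresight. Let $P_g$ be the projection of $W_g$ on $X$, so that $P_m$ is the part of $W_m$ predicted by pre-treatment changes.

**Theorem 3.1 (Necessary and sufficient condition for RM).** *Suppose that Assumption OUT holds and that $W_m\ne F_m$ for every margin. Then Condition RM holds if and only if*
$$
\operatorname{Var}(P_m)>\operatorname{Var}(W_m-F_m)\quad\text{for every margin }m. \tag{1}
$$
*Moreover:*

*(i) Under (1), $\theta=\min_m(\|F_m\|-\|W_m-P_m\|)$ is positive, and in every environment*
$$
|D_{g,t}|\le\frac{\|L_t\|}{\theta}\,E[\sigma P_G]\quad\text{for all }g\text{ and }t. \tag{2}
$$
*The quantity $E[\sigma P_G]$ is a fixed linear combination of the pre-trends $(D_{s,r})_{r<T_0}$. This part does not require $W_m\neq F_m$.*

*(ii) Suppose that the inequality in (1) is strictly reversed for some margin $(g,q)$. Then, for every $B>0$, there is an environment with $\Delta_{\rm pre}=0$ in which*
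$$
\big|E[Y_t(0)-Y_{T_0}(0)\mid G=g]-E[Y_t(0)-Y_{T_0}(0)\mid G>g]\big|>B\quad\text{for all }t>T_0.
$$

Equivalently, (1) says that the $R^2$ of the payoff on pre-treatment changes and its $R^2$ on all past shocks sum to more than one.

The proof uses two lemmas. The first restricts what rational units can do. Let $\mathcal T_{\rm past}$ and $\mathcal T_{\rm full}$ denote the stopping times of the smallest and the largest information sets in Assumption INFO.

**Lemma 3.1 (Sequential comparison inequality).** *Suppose that Assumptions OUT and COST hold. If $(Z_g)$ in $\mathcal L$ satisfies $\|Z_m\|\le\|F_m\|$ for every margin, then*
$$
\sup_{\tau\in\mathcal T_{\rm full}}E[\sigma Z_\tau-\kappa_\tau]\le\sup_{\tau\in\mathcal T_{\rm past}}E[\sigma W_\tau-\kappa_\tau]. \tag{3}
$$
*Consequently, for any $(V_g)$ in $\mathcal L$ and any environment,*
$$
\|W_m-V_m\|\le\|F_m\|\ \text{ for every }m\quad\Longrightarrow\quad E[\sigma V_G]\ge0. \tag{4}
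$$

*Proof.* See Appendix A.1. ∎

The second lemma shows what suitable information can lead them to do.

**Lemma 3.2 (Attainable selection).** *Suppose that Assumption OUT holds. Fix a margin $m=(g,q)$ and $U\in\mathcal L$ with*
$$
\langle U,W_m\rangle>\|U\|\,\|F_m\|. \tag{5}
$$
*For every sufficiently small $p>0$ there is an environment in which $P(G=g)=p$, all other units adopt at a date drawn independently from $q$, and*
$$
E[\sigma\varepsilon\mid G=g]-E[\sigma\varepsilon\mid G>g]=\operatorname{Cov}(\varepsilon,U).
$$
*For any given $p\in(0,1)$, the same holds with $U$ replaced by any sufficiently small positive multiple of $U$.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 3.1.* Let $R_m=W_m-P_m$. Since $\|W_m\|^2=\|P_m\|^2+\|R_m\|^2=\|F_m\|^2+\|W_m-F_m\|^2$,
$$
\operatorname{Var}(P_m)-\operatorname{Var}(W_m-F_m)=\|F_m\|^2-\|R_m\|^2. \tag{6}
$$

**"⟸" and (i).** The margins form a finite union of simplices, so (1), (6), and continuity give $\theta>0$. Fix $g$ and $t\ne T_0$, and set
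$$
V_s=P_s\mp1\{s=g\}\,\theta L_t/\|L_t\|.
$$
In any margin, the coefficient on date $g$ lies in $[-1,1]$. Hence $\|W_m-V_m\|\le\|R_m\|+\theta\le\|F_m\|$. By (4), $E[\sigma P_G]\ge\pm\theta D_{g,t}/\|L_t\|$, which is (2). Writing $P_s=\sum_{r<T_0}b_{s,r}L_r$ gives $E[\sigma P_G]=\sum_{s}\sum_{r<T_0}b_{s,r}D_{s,r}$. Condition RM follows.

**"⟹" and (ii).** Suppose that (1) fails at $m=(g,q)$, and drop the subscript $m$. In the environment of Lemma 3.2,
$$
D_{g,t}=p(1-p)\langle U,L_t\rangle,\qquad D_{s,t}=-q_sD_{g,t}\ \ (s>g),\qquad D_{s,t}=0\ \ (s<g).
$$
Let $\mathcal N$ be the orthogonal complement of $X$ in $\mathcal L$. It contains $R$ and has dimension $T-T_0+1\ge2$. The $L_t$ with $t\neq T_0$ are linearly independent. Therefore the map $\Phi(U)=(\langle U,L_t\rangle)_{t>T_0}$ sends $\mathcal N$ onto $\mathbb R^{T-T_0}$, and its kernel in $\mathcal N$ is one-dimensional.

Suppose first that the inequality is strictly reversed, so $\|R\|>\|F\|$. Then $U=R$ satisfies (5), because $\langle R,W\rangle=\|R\|^2$. Since (5) is an open condition, some $U\in\mathcal N$ near $R$ satisfies (5) and has every coordinate of $\Phi(U)$ nonzero. Applying Lemma 3.2 to a large multiple of $U$ proves (ii) and shows that RM fails.

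Suppose next that $\|R\|=\|F\|$, and let $b=\|P\|=\|W-F\|>0$. We have $R\ne0$, since otherwise $W=P$ would be a function of $\varepsilon^{g-1}$ and would equal $F$. Choose a unit vector $Q\in\mathcal N$ orthogonal to $R$, and hence to $W$. For $U_x=R+xQ+x^2W/b^2$,
$$
\langle U_x,W\rangle=\|R\|^2+x^2\Big(1+\frac{\|R\|^2}{b^2}\Big),\qquad
\|U_x\|\|F\|=\|R\|^2+x^2\Big(\frac12+\frac{\|R\|^2}{b^2}\Big)+O(x^4).
$$
Thus $U_x$ satisfies (5) for small $x>0$. Its covariances with $X$ are $O(x^2)$. The vectors $\Phi(R)$ and $\Phi(Q)$ are not both zero, so $|\Phi(U_x)|$ is at least a positive constant times $x$. Hence $\Delta_{\rm post}/\Delta_{\rm pre}\to\infty$ as $x\to0$, and RM fails. ∎

### 3.2 How many pre-treatment periods are needed?

**Corollary 3.1 (Staggered selection on gains).** *In Example 2.2, let $\varepsilon_t=\varepsilon_{t-1}+\zeta_t$, where the $\zeta_t$ are i.i.d. normal and independent of $\varepsilon_1$. Let $H=T-T_0$ and $B_h=\sum_{l=0}^{h-1}\beta^l$. Then Condition RM holds if and only if*
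$$
T_0-1>\sum_{i=0}^{H-1}\Big(1-\frac{B_i}{B_H}\Big)^2.
$$
*It holds for each $\beta\in(0,1]$ if and only if $T_0-1>(H+1)(2H+1)/(6H)$.*

**Corollary 3.2 (Selection on expected untreated outcomes).** *In Example 2.1, let $\varepsilon$ be a stationary AR(1) process with coefficient $\rho\in[0,1)$. Then Condition RM holds if and only if*
$$
(1+\beta\rho)^2(T_0-1)>\beta^2(1+\rho)\{T_0(1-\rho)+2\rho\}.
$$
*It holds for each $\beta\in(0,1]$ if and only if $\rho(2T_0-3)>1$.*

*Proofs.* See Appendix A.3. ∎

In Corollary 3.1, a single pre-trend ($T_0=2$) is never enough. In Corollary 3.2, three pre-treatment periods work for every discount factor exactly when $\rho>1/3$.

**Remark 3.1 (Checking the condition).** Let $W_m=w'\varepsilon$, and suppose that $\alpha$ and $\sigma$ have finite variances. The covariance matrix of $Y(0)$ is $E[\sigma^2]\Sigma+\operatorname{Var}(\alpha)\iota\iota'$, where $\iota$ is a vector of ones. Regressing $w'Y(0)$ on pre-treatment *changes* therefore gives an explained variance of $E[\sigma^2]\operatorname{Var}(P_m)$. Regressing it on the *levels* before $g$ gives a residual variance of at least $E[\sigma^2]\operatorname{Var}(W_m-F_m)$. If the first number exceeds the second, (1) holds at $m$. These moments involve untreated outcomes after $T_0$, so they must come from a time series model or from a comparable untreated sample. ∎

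**Remark 3.2 (Pre-trends of later cohorts).** $\Delta_{\rm pre}$ uses only the periods before the first adoption. Adding comparisons among not-yet-treated cohorts preserves sufficiency. It also preserves necessity when (1) fails at $g=T_0+1$, because the later cohorts in Lemma 3.2 are formed at random. This is the binding date in Corollary 3.1. ∎

## 4 Sharp bounds on the bias of DiD

In this section $\mathcal A=\{T_0+1,\infty\}$. There is one margin, whose subscript we drop. Let $I=1\{G=T_0+1\}$, suppose that $p=P(I=1)\in(0,1)$, and define the *gap path*
$$
d=E[\sigma\varepsilon\mid I=1]-E[\sigma\varepsilon\mid I=0].
$$
For $t<T_0$, the difference $d_t-d_{T_0}$ is the event-study coefficient. For $t>T_0$, it is the bias $\operatorname{DiD}_t-\operatorname{ATT}_t$, where $\operatorname{DiD}_t$ uses base period $T_0$ and $\operatorname{ATT}_t$ is the average effect on the treated.

### 4.1 The attainable event-study paths

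**Theorem 4.1 (Cone of gap paths).** *Suppose that Assumption OUT holds and $W\ne F$. The closure of the set of gap paths over all environments is*
$$
\mathcal K=\big\{\operatorname{Cov}(\varepsilon,U):\ U\in\mathcal L,\ \langle U,W\rangle\ge\|U\|\|F\|\big\}.
$$
*Every point at which the inequality is strict is attained.*

*Proof.* Given an environment, let $U=d'\Sigma^{-1}\varepsilon$. Then $d=\operatorname{Cov}(\varepsilon,U)$, and $E[I\sigma V]=p(1-p)\langle U,V\rangle$ for all $V\in\mathcal L$. If $U\ne0$, apply (4) with $V_\infty=0$ and $V_{T_0+1}=W-\|F\|U/\|U\|$. This gives $\langle U,W\rangle\ge\|U\|\|F\|$. Conversely, Lemma 3.2 attains every strict point. Strict points are dense in $\mathcal K$: since $\|W\|>\|F\|$, adding any positive multiple of $W$ to $U$ makes the inequality strict. ∎

To obtain bounds, we intersect $\mathcal K$ with the observed pre-trends $\delta=(d_t-d_{T_0})_{t<T_0}$. Define
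$$
\Omega=\operatorname{Var}(X),\qquad u=\operatorname{Cov}(W,X)\Omega^{-1}\delta,\qquad v=(\delta'\Omega^{-1}\delta)^{1/2},
$$
and $\Gamma=\operatorname{Var}(P)-\operatorname{Var}(W-F)$. Let $\tilde L_t$ be the residual from projecting $L_t$ on $X$.

**Corollary 4.1 (Sharp bounds).** *Suppose that the assumptions of Theorem 4.1 hold and $\Gamma>0$. In every environment $u\ge\sqrt\Gamma\,v$, and for $t>T_0$ the bias $\operatorname{DiD}_t-\operatorname{ATT}_t$ lies in the interval*
$$
\operatorname{Cov}(L_t,X)\Omega^{-1}\delta+\frac{u\langle\tilde L_t,W\rangle}{\Gamma}
\ \pm\ \sqrt{\Big(\frac{u^2}{\Gamma}-v^2\Big)\Big(\|\tilde L_t\|^2+\frac{\langle\tilde L_t,W\rangle^2}{\Gamma}\Big)}.
$$
*If $u>\sqrt\Gamma\,v$, every interior point is the bias in some environment with pre-trends $\delta$.*

*Proof.* See Appendix A.4. ∎

The interval depends on $\Sigma$ and $W$ only up to scale. The restriction $u\ge\sqrt\Gamma\,v$ is testable.

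**Example 4.1 (Selection on post-treatment shocks).** Take Example 2.1 with $T_0=2$ and random walk shocks with unit innovation variance. Then $\Gamma=1+2\beta$, $u=(1+\beta)\delta$, $v=|\delta|$, $\tilde L_3=\zeta_3$, and $\langle\tilde L_3,W\rangle=-\beta$. For a nonzero pre-trend, Corollary 4.1 gives
$$
0\le\frac{d_3-d_2}{d_2-d_1}\le\frac{2\beta(1+\beta)}{1+2\beta}.
$$
In the notation of Ghanem, Sant'Anna, and Wüthrich (2022, Section 4), this ratio is $\Delta^{\rm sel}_{\rm post}/\Delta^{\rm sel}_{\rm pre}$, for which they use the benchmarks zero and one. Those two values bracket the ratio for all information sets if and only if $\beta\le1/\sqrt2$. At $\beta=1$ the sharp upper bound is $4/3$. Perfect foresight gives only $\beta/(1+\beta)\le1/2$, so it is not the worst case. ∎

**Remark 4.1 (Scope of sharpness).** The bounds are sharp given the event-study coefficients. The constructed environments use rare signals, and attaining a given path may require a small treated share. The treated share and the full outcome distribution can therefore carry further information. By the last statement of Lemma 3.2, however, no smaller closed cone is valid at any treated share. ∎

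**Remark 4.2 (Normal signals).** Suppose that signals are jointly normal with $\varepsilon$ and independent of costs, and that $P\ne0$. Then $d$ is proportional to $\operatorname{Cov}(\varepsilon,\hat W)$, where $\hat W$ is the unit's expectation of $W$. Since $\operatorname{Cov}(P,\hat W)=\operatorname{Var}(P)$ and $\operatorname{sd}(\hat W)\le\|W\|$, pre-trends bound the bias whether or not (1) holds. The threshold in Theorem 3.1 thus cannot be seen in models where units observe only linear combinations of normal shocks. ∎

### 4.2 Extensions

#### 4.2.1 Heterogeneous and unknown payoffs

Now let each unit's payoff be a convex combination of $W^1,\dots,W^K\in\mathcal L$, with $W^k\ne F^k$. The weights are $\mathcal C_{T_0+1}$-measurable and are part of the environment. For instance, the discount factor in Example 2.1 may have any distribution on a compact subinterval of $(0,1]$.

**Proposition 4.1 (Heterogeneous payoffs).** *Under Assumption OUT, Condition RM holds if*
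$$
\Big\|\sum_k\mu_kP^k\Big\|>\sum_k\mu_k\|W^k-F^k\|\quad\text{for every probability vector }\mu.
$$
*If the inequality is strictly reversed for some $\mu$, parallel pre-trends are compatible with arbitrarily large bias.*

*Proof.* See Appendix A.5. ∎

#### 4.2.2 Nonnormal shocks

Normality can be replaced by a restriction on costs or by a restriction on dynamics.

**Proposition 4.2 (Nonnormal shocks).** *Drop normality from Assumption OUT and keep $E[\varepsilon]=0$.*

*(a) Suppose that $\operatorname{Var}(\varepsilon)=\Sigma$ and $\sigma=1$. Suppose also that, given $\alpha$, the net cost $\kappa=\kappa_{T_0+1}-\kappa_\infty$ is uniform on an interval containing the support of $F$. Then $d\in\mathcal K$, and the bounds in Corollary 4.1 hold when $\Gamma>0$.*

*(b) Suppose that $\varepsilon_t=\varepsilon_{t-1}+\zeta_t$, where the $\zeta_t$ are i.i.d., integrable, and independent of $\varepsilon_1$. Let $W=\pm\sum_{t=T_0}^Tc_t\varepsilon_t$, with positive weights that sum to one. If*
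$$
\sum_{t=T_0}^Tc_t\,(t-T_0)<T_0-1,
$$
*then Condition RM holds, with a constant that does not depend on the distribution of the shocks.*

*Proof.* See Appendix A.6. ∎

Part (b) leaves the shock distribution, the costs, and the signals unrestricted. It asks that the pre-treatment window be longer than the average horizon of the payoff.

## 5 Implications for empirical practice

**A credible pre-trends test needs a minimum number of periods, whatever the sample size.** Below the threshold in (1), even population pre-trends that are exactly parallel cannot rule out a large bias. Researchers can assess the threshold from the serial correlation of the outcome and a range of plausible planning horizons.

**An argument about objectives can replace an argument about information.** Above the threshold, researchers need not claim that adoption was unanticipated. They do need to defend the payoff, including the assumption that the remaining costs are independent of the outcome shocks. Full optimality is not essential for the bounds. Their proofs use only that units do at least as well as the best rule based on their costs and past shocks.

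**One contrast of the pre-trends controls the bias.** By (2), every violation is bounded by a multiple of the nonnegative number $E[\sigma P_G]$. An upper confidence limit for this number therefore bounds the violations for all cohorts and horizons at once. We do not claim that the constant in (2) is sharp.

**With one adoption date, the sensitivity analysis can be computed from primitives.** Corollary 4.1 replaces a chosen relative magnitude with an interval determined by the payoff and the shock dynamics. Taking the union of the implied intervals for $\operatorname{ATT}_t$ over a joint confidence set for the event-study coefficients and $\Sigma$ gives a valid confidence set. Values of $\Sigma$ that violate (1) should be treated as giving no bound.

## References

Arkhangelsky, D. and Hirshberg, D. (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

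Ashenfelter, O. and Card, D. (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. *Review of Economics and Statistics*, 67, 648–660.

Bergemann, D. and Morris, S. (2013). Robust predictions in games with incomplete information. *Econometrica*, 81, 1251–1308.

Bergemann, D. and Morris, S. (2016). Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 11, 487–522.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 265–272.

Chabé-Ferret, S. (2015). Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes. *Journal of Econometrics*, 185, 110–123.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chow, Y. S., Robbins, H., and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

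Dickstein, M. J. and Morales, E. (2018). What do exporters know? *Quarterly Journal of Economics*, 133, 1753–1801.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Mathematics*, 480, 1–96.

Ghanem, D., Sant'Anna, P. H. C., and Wüthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001, revised 2026.

Ghanem, D., Sant'Anna, P. H. C., and Wüthrich, K. (2026). When should pre-trends be parallel? *AEA Papers and Proceedings*, 116, 64–69.

Gualdani, C. and Sinha, S. (2019). Identification in discrete choice models with imperfect information. arXiv:1911.04529.

Heckman, J. J. and Robb, R. (1985). Alternative methods for evaluating the impact of interventions: An overview. *Journal of Econometrics*, 30, 239–267.

Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101, 2590–2615.

Manski, C. F. and Pepper, J. V. (2018). How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. *Review of Economics and Statistics*, 100, 232–244.

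Marx, P., Tamer, E., and Tang, X. (2024). Parallel trends and dynamic choices. *Journal of Political Economy Microeconomics*, 2, 129–171.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Review of Economic Studies*, 90, 2555–2591.

Roth, J. (2022). Pretest with caution: Event-study estimates after testing for parallel trends. *American Economic Review: Insights*, 4, 305–322.

Sudakov, V. N. (1971). Gaussian random processes and measures of solid angles in Hilbert space. *Soviet Mathematics Doklady*, 12, 412–415.

Wang, J., Sant'Anna, P. H. C., Chernozhukov, V., and Cinelli, C. (2026). Omitted variable bias in difference-in-differences designs. arXiv:2609.19386.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

## Appendix A: Proofs of the results in the main text

Under normality, write $\varepsilon=\Lambda\xi$, where $\Lambda$ is lower triangular and $\xi$ is standard normal in $\mathbb R^T$. Then $\varepsilon^t$ and $\xi^t$ generate the same $\sigma$-field, and $a\mapsto a\cdot\xi$ is an isometry from $\mathbb R^T$ onto $\mathcal L$.

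### A.1 Proof of Lemma 3.1

*Step 1: Interpolation.* Number the finite dates $g_1<\dots<g_J$, and let $J+1$ stand for $\infty$. Write $W_j=a_j\cdot\xi$ and $Z_j=z_j\cdot\xi$. Let $\tilde\xi$ be a copy of $\xi$ that is independent of everything else, and put $\gamma=(\tilde\xi,\xi)$.

For $j\le J$, let $\Pi_j$ be the coordinate projection on $\mathbb R^{2T}$ that keeps all of $\tilde\xi$ and the first $g_j-1$ coordinates of $\xi$. Set $\Pi_{J+1}=\Pi_J$ and $\mathcal H_j=\mathcal C_j\vee\Pi_j\gamma$. For $x\in[0,1]$ define
$$
b_j=(\sqrt{1-x}\,z_j,\ \sqrt x\,a_j),\qquad A_j=\sigma\,b_j\cdot\Pi_j\gamma-\kappa_j,
$$
and
$$
S_{J+1}=A_{J+1},\qquad C_j=E[S_{j+1}\mid\mathcal H_j],\qquad S_j=\max\{A_j,C_j\}. \tag{7}
$$
By backward induction (Chow, Robbins, and Siegmund, 1971), $E[S_1]$ is the maximum of $E[A_\tau]$ over stopping times of $(\mathcal H_j)$.

Adding information that is independent of the rewards and of all other information does not change (7). At $x=1$, $A_j$ is the expectation of $\sigma W_j-\kappa_j$ given the smallest information set, so $E[S_1]$ is the right side of (3). At $x=0$, the rewards depend on $\gamma$ only through $\tilde\xi$, which is known from the start, so $E[S_1]$ is the left side.

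If $\kappa_j$ is replaced by $\min\{\kappa_j,\ell\}$, the resulting $S_j$ are integrable and decrease to the original ones as $\ell\to\infty$, by conditional monotone convergence. We may therefore assume that costs are integrable. In Steps 2 and 3 we also condition on $\mathcal C_1$, which makes $\sigma$ a constant.

*Step 2: Smoothing.* Let $\psi(y)=n^{-1}\log(1+e^{ny})$, and replace the last equation in (7) by
$$
S_j=C_j+\psi(A_j-C_j).
$$
Since $0\le\psi(y)-\max\{y,0\}\le n^{-1}\log2$, this changes $E[S_1]$ by at most $Jn^{-1}\log2$. The smoothed $E[S_1]$ is continuous on $[0,1]$ by dominated convergence. It suffices to show, for each $n$, that its derivative is nonnegative on $(0,1)$.

Because $\gamma$ is independent of the cost variables, $E[\,\cdot\mid\mathcal H_j]$ integrates against a law that does not depend on $(x,\Pi_j\gamma)$. By induction, $S_j$ and $C_j$ are continuously differentiable in $(x,\gamma)$. Their gradients in $\gamma$ are bounded. Their derivatives in $x$ are bounded by a constant times $1+|\gamma|$, locally uniformly in $x\in(0,1)$. This justifies the differentiation under expectations below.

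Define $h_j=\psi'(A_j-C_j)\in(0,1)$ for $j\le J$, and $h_{J+1}=1$. For $s>j$ let
$$
r_j=\prod_{l<j}(1-h_l),\qquad \pi_{js}=h_s\prod_{j<l<s}(1-h_l),\qquad q_{js}=E[\pi_{js}\mid\mathcal H_j],
$$
and let $\pi_s=r_sh_s$. For each $j\le J$, $q_j=(q_{js})_{s>j}$ is a probability vector, so $m_j=(g_j,q_j)$ is a random margin.

Let $\partial$ denote the derivative in $x$ or in a coordinate kept by $\Pi_j$. Then $\partial S_j=h_j\,\partial A_j+(1-h_j)\,\partial C_j$. Iterating this identity gives
$$
\partial C_j=E\Big[\sum_{s>j}\pi_{js}\,\partial A_s\ \Big|\ \mathcal H_j\Big].
$$
Write $\nabla$ for the gradient in $\gamma$ and $\dot b_s=db_s/dx$. It follows that
$$
\nabla h_j=\sigma\,\psi''(A_j-C_j)\,\Pi_j\Big(b_j-\sum_{s>j}q_{js}b_s\Big),\qquad
\frac{d}{dx}E[S_1]=\sigma\sum_sE[\pi_s\,\dot b_s\cdot\Pi_s\gamma]. \tag{8}
$$

*Step 3: Integration by parts.* The function $\pi_s$ is bounded, has a bounded gradient, and depends on $\gamma$ only through $\Pi_s\gamma$. Gaussian integration by parts, conditional on the cost variables, gives $E[\pi_s\,\dot b_s\cdot\Pi_s\gamma]=E[\dot b_s\cdot\nabla\pi_s]$. By the product rule,
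$$
\nabla\pi_s=r_s\nabla h_s-\sum_{j<s}r_j\pi_{js}\nabla h_j.
$$
Summing over $s$ yields
$$
\frac{d}{dx}E[S_1]=\sigma\sum_{j\le J}E\Big[r_j\,\nabla h_j\cdot\Big(\dot b_j-\sum_{s>j}\pi_{js}\dot b_s\Big)\Big].
$$
Since $r_j\nabla h_j$ is $\mathcal H_j$-measurable, we may replace $\pi_{js}$ by $q_{js}$.

Let $z=z_j-\sum_{s>j}q_{js}z_s$ and $a=a_j-\sum_{s>j}q_{js}a_s$. Then
$$
\Pi_j\big(\sqrt{1-x}\,z,\ \sqrt x\,a\big)\cdot\Big(\frac{-z}{2\sqrt{1-x}},\ \frac{a}{2\sqrt x}\Big)=\frac{\|F_{m_j}\|^2-\|Z_{m_j}\|^2}{2},
$$
where the norms are evaluated at the realized margin. Together with (8), this gives
$$
\frac{d}{dx}E[S_1]=\frac{\sigma^2}{2}\sum_{j\le J}E\Big[r_j\,\psi''(A_j-C_j)\big(\|F_{m_j}\|^2-\|Z_{m_j}\|^2\big)\Big]\ge0.
$$
This proves (3).

*Step 4: Proof of (4).* Let $Z_g=W_g-V_g$. Every rule in $\mathcal T_{\rm past}$ is available to the unit, and $G\in\mathcal T_{\rm full}$. Hence
$$
E[\sigma W_G-\kappa_G]\ge\sup_{\mathcal T_{\rm past}}E[\sigma W_\tau-\kappa_\tau]\ge\sup_{\mathcal T_{\rm full}}E[\sigma Z_\tau-\kappa_\tau]\ge E[\sigma Z_G-\kappa_G].
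$$
Assumption COST and the optimality of $G$ imply that $E[\kappa_G]$ is finite. Subtracting gives $E[\sigma V_G]\ge0$. ∎

### A.2 Proof of Lemma 3.2

Write $W_m=w\cdot\xi$ and $F_m=a\cdot\xi$. Let $\mathcal O=\{y:w\cdot y>|a||y|\}$, which is an open cone.

*Step 1: A rare warning.* Take $y\in\mathcal O$, scaled so that $w\cdot y>1>|a||y|$. Let $B_k$ be the unit ball centered at $ky$. For large $k$, we have $W_m>k>F_m$ on $\{\xi\in B_k\}$.

Suppose that a unit observes $\xi^{g-1}$ and $1\{\xi\in B_k\}$, and adopts when its expectation of $W_m$ exceeds $k$. There are three cases.

- If $\xi\in B_k$, the unit knows that $W_m>k$ and adopts.
- If $F_m\ge k$, the past already rules out $B_k$, so the expectation is $F_m$.
- If $F_m<k$ and $\xi\notin B_k$, the signal removes only states with $W_m>k>F_m$. The expectation is then at most $F_m$, and the unit does not adopt.

The adoption indicator is therefore $I_k=1\{\xi\in B_k\}+1\{F_m>k\}$.

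For some $c>0$, $P(\xi\in B_k)\ge c\exp\{-(k|y|+1)^2/2\}$. Both $P(F_m>k)$ and $|E[\xi1\{F_m>k\}]|$ are at most $\exp\{-k^2/(2|a|^2)\}$, and both are zero if $a=0$. Since $|a||y|<1$, they are $o(P(\xi\in B_k))$. Hence
$$
\frac{E[I_k\xi]}{k\,E[I_k]}\longrightarrow y\quad\text{as }k\to\infty. \tag{9}
$$

*Step 2: Exact attainment.* Write $U=y^*\cdot\xi$, so that $y^*\in\mathcal O$ and $y^*\neq0$. Because $\mathcal O$ is an open cone, $y^*$ is a strictly positive combination of a basis $y^1,\dots,y^T$ in $\mathcal O$, each scaled as in Step 1. Let $I^l_k$ be the corresponding indicators and $p_l=E[I^l_k]$. By (9), for large $k$,
$$
y^*=\sum_l\vartheta_l\,\frac{E[I^l_k\xi]}{k\,p_l},
$$
with coefficients $\vartheta_l>0$ that stay bounded as $k$ grows. Fix such a $k$ with $k\ge\sum_l\vartheta_l$.

Draw a type independently of $(\alpha,\sigma,\varepsilon)$. With probability $p(1-p)\vartheta_l/(kp_l)$ the unit has type $l$ and behaves according to $I^l_k$. These types contribute a mass $p(1-p)\sum_l\vartheta_l/k\le p$ of adopters. Add a type that always adopts at $g$, with the mass needed to bring the total to $p$. All remaining units never adopt at $g$.

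The probabilities of types $1,\dots,T$ and of the always-adopters sum to $O(p)$, so this is feasible for small $p$. For fixed $p$ and target $xy^*$, they sum to at most $p+O(x)$, so it is feasible for small $x$. The overall indicator $I$ satisfies $E[I]=p$ and $E[I\xi]=p(1-p)y^*$.

*Step 3: The environment.* Reveal the type at the first date, and set $\kappa_s=\infty$ for $s<g$. Draw $S\sim q$ independently of everything else and reveal it at the next date after $g$. If $g$ is the last finite date, $S=\infty$ is nonrandom.

For $s>g$, set $\kappa_s=0$ if $s=S$ and $\kappa_s=\infty$ otherwise. Give type $l$ the cost $\kappa_g=\sigma k$ and, from date $g$ on, its signal from Step 1. Give the type that never adopts at $g$ the cost $\kappa_g=\infty$. For always-adopters, instead set $\kappa_g=0$ and all other costs to $\infty$.

A unit of type $l$ that waits must adopt at $S$. Its expected gain from adopting at $g$ is thus $\sigma(E[W_m\mid\omega_g]-k)$, so the behavior in Step 2 is optimal. Since $\sigma$ is independent of $(I,\varepsilon)$ and has mean one,
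$$
E[\sigma\varepsilon\mid G=g]-E[\sigma\varepsilon\mid G>g]=\frac{\Lambda E[I\xi]}{p(1-p)}=\Lambda y^*=\operatorname{Cov}(\varepsilon,U).\qquad∎
$$

### A.3 Proofs of Corollaries 3.1 and 3.2

*Corollary 3.1.* Normalize $\operatorname{Var}(\zeta_t)=1$. For the margin $(g,q)$, we have $W_m=-\sum_{t\ge g}\beta^tQ_t\varepsilon_t$, where $Q_t=\sum_{s>t}q_s$ is nonincreasing and $Q_g=1$. Let $C_j=\sum_{t\ge j}\beta^tQ_t$. Then
$$
P_m=-C_g(\varepsilon_{T_0}-\varepsilon_1),\qquad W_m-F_m=-\sum_{j=g}^TC_j\zeta_j\ne0.
$$
Condition (1) therefore reads $T_0-1>\sum_{j=g}^T(C_j/C_g)^2$.

Multiplying weights by a nonincreasing sequence cannot raise the share of any tail. Hence $C_{g+i}/C_g\le1-B_i/B_h$, where $h=T-g+1$, with equality when $q_\infty=1$. The resulting sum increases in $h$, so the binding margin has $g=T_0+1$ and $q_\infty=1$. The same tail comparison shows that the sum is largest at $\beta=1$, where it equals $\sum_{j=1}^H(j/H)^2=(H+1)(2H+1)/(6H)$.

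*Corollary 3.2.* Normalize $\operatorname{Var}(\varepsilon_t)=1$. Then $F=-(1+\beta\rho)\varepsilon_{T_0}$ and $\operatorname{Var}(W-F)=\beta^2(1-\rho^2)>0$.

Let $\Sigma_0=\operatorname{Var}(\varepsilon^{T_0})$. Within the span of $\varepsilon^{T_0}$, the orthogonal complement of $X$ is spanned by $\iota'\Sigma_0^{-1}\varepsilon^{T_0}$. This variable has covariance one with $\varepsilon_{T_0}$, and its variance is $\iota'\Sigma_0^{-1}\iota=1+(T_0-1)(1-\rho)/(1+\rho)$. Therefore
$$
\operatorname{Var}(P)=(1+\beta\rho)^2\Big(1-\frac1{\iota'\Sigma_0^{-1}\iota}\Big)=(1+\beta\rho)^2\,\frac{(T_0-1)(1-\rho)}{T_0(1-\rho)+2\rho}.
$$
Substituting in (1) gives the first claim. Since $(1+\beta\rho)/\beta$ decreases in $\beta$, the binding case is $\beta=1$, which gives the second. ∎

### A.4 Proof of Corollary 4.1

Write $d=\operatorname{Cov}(\varepsilon,U)$. The pre-trends equal $\delta$ if and only if $U=\delta'\Omega^{-1}X+N$ for some $N\in\mathcal N$. Let $R=W-P$ and $f=\|F\|$, so that $f^2=\|R\|^2+\Gamma$ by (6). Membership in $\mathcal K$ means
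$$
u+\langle N,R\rangle\ge f\sqrt{v^2+\|N\|^2}. \tag{10}
$$
Since $f>\|R\|$, (10) implies $u\ge0$. When $u\ge0$, (10) is equivalent to the squared inequality, because a negative left side has absolute value at most $\|R\|\|N\|<f\|N\|$.

Define the positive definite operator $\Psi$ on $\mathcal N$ by $\Psi N=f^2N-\langle N,R\rangle R$. Then $\Psi R=\Gamma R$ and $\Psi^{-1}N=f^{-2}(N+\langle N,R\rangle R/\Gamma)$. Squaring (10) and completing the square gives
$$
\langle N-N_0,\Psi(N-N_0)\rangle\le f^2\Big(\frac{u^2}{\Gamma}-v^2\Big),\qquad N_0=\frac{u}{\Gamma}R.
$$
This ellipsoid is nonempty if and only if $u\ge\sqrt\Gamma\,v$.

The bias equals $\operatorname{Cov}(L_t,X)\Omega^{-1}\delta+\langle\tilde L_t,N\rangle$. Over the ellipsoid, $\langle\tilde L_t,N\rangle$ ranges over
$$
\langle\tilde L_t,N_0\rangle\pm\big\{f^2(u^2/\Gamma-v^2)\,\langle\tilde L_t,\Psi^{-1}\tilde L_t\rangle\big\}^{1/2}.
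$$
Since $\langle\tilde L_t,R\rangle=\langle\tilde L_t,W\rangle$, this is the stated interval. Each interior value is taken at an interior point of the ellipsoid. There (10) is strict, so Theorem 4.1 shows that the value is attained. ∎

### A.5 Proof of Proposition 4.1

Let $b_k=\|W^k-F^k\|$. Apply the minimax theorem to $\sum_k\mu_k(\langle V,P^k\rangle-b_k)$, with $V$ in the unit ball of the span of $X$. Under the stated condition, it yields such a $V$ with $\langle V,W^k\rangle>b_k\ge\|V\|b_k$ for all $k$. For small $x>0$ and every $t$, the variables $V^\pm=V\pm xL_t$ then satisfy $\langle V^\pm,W^k\rangle\ge\|V^\pm\|b_k$. By the triangle inequality,
$$
\langle V^\pm,W\rangle\ge\|V^\pm\|\,\|W-F\|
$$
for every $W$ in the convex hull of the $W^k$.

Condition on $\mathcal C_{T_0+1}$, which fixes $W$ and $\sigma$. The first part of the proof of Theorem 4.1 gives $E[I\varepsilon\mid\mathcal C_{T_0+1}]=\operatorname{Cov}(\varepsilon,U)$ with $\langle U,W\rangle\ge\|U\|\|F\|$. Here $\|F\|\ge\|P\|>0$. If $U\neq0$, rescale it so that $\|U\|=\|F\|$. Then $\|U-W\|^2\le\|W\|^2-\|F\|^2=\|W-F\|^2$, and so
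$$
\langle V^\pm,U\rangle\ge\langle V^\pm,W\rangle-\|V^\pm\|\|W-F\|\ge0.
$$
Multiplying by $\sigma$ and averaging gives $x|E[I\sigma L_t]|\le E[I\sigma V]$, which implies Condition RM.

For the converse, let $\bar P=\sum_k\mu_kP^k$ and $\bar b=\sum_k\mu_kb_k$, with $\|\bar P\|<\bar b$. Set $U^k=W^k-b_k\bar P/\bar b$. Then $\|U^k-W^k\|<b_k$, so
$$
\langle U^k,W^k\rangle>\tfrac12(\|U^k\|^2+\|F^k\|^2)\ge\|U^k\|\|F^k\|.
$$
Also $\sum_k\mu_kU^k\in\mathcal N$. As in the proof of Theorem 3.1(ii), add a common small element of $\mathcal N$ to every $U^k$ so that all coordinates of $\Phi(\sum_k\mu_kU^k)$ are nonzero, and then multiply by a large constant. Give a share $\mu_k$ of the units the payoff $W^k$ and the environment of Lemma 3.2 for $U^k$, using the same small $p$ for each $k$. The gap path is $\operatorname{Cov}(\varepsilon,\sum_k\mu_kU^k)$, which proves the claim. ∎

### A.6 Proof of Proposition 4.2

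*(a)* Since $\mathcal K$ is a closed convex cone, we may condition on $\alpha$. Let $\kappa$ be uniform on $[k_0,k_0+\ell]$, and define $Q=k_0+\ell\,P(I=1\mid\varepsilon)$. Among events of given probability, the expected cost is smallest when the lowest costs are chosen. Hence $\ell E[I\kappa\mid\varepsilon]\ge(Q^2-k_0^2)/2$, and
$$
\ell\,E[I(W-\kappa)]\le E[QW]-\tfrac12E[Q^2]+\tfrac12k_0^2.
$$
For the feasible rule $1\{F\ge\kappa\}$, the left side equals $\tfrac12\|F\|^2+\tfrac12k_0^2$. Optimality therefore gives $E[QW]\ge\tfrac12(E[Q^2]+\|F\|^2)$.

Let $U$ be the linear projection of $Q$ on $\varepsilon$. Then $\|U\|^2\le E[Q^2]$, so $\langle U,W\rangle=E[QW]\ge\|U\|\|F\|$. Finally, $E[I\varepsilon]=\operatorname{Cov}(\varepsilon,U)/\ell$, so $d\in\mathcal K$. The derivation of the interval in Appendix A.4 uses nothing else.

*(b)* Replacing $\varepsilon$ by $-\varepsilon$ if necessary, take the positive sign. Then $W=\varepsilon_{T_0}+\sum_{j>T_0}b_j\zeta_j$, where $b_j=\sum_{t\ge j}c_t\in(0,1)$. The hypothesis says that $\sum_jb_j<T_0-1$, so
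$$
\vartheta=\max\Big\{b_{T_0+1},\ \frac{\sum_jb_j}{T_0-1}\Big\}<1.
$$

Let $B\subseteq\{2,\dots,T\}$ have at most $T_0-1$ elements, and put $Z=\varepsilon_1+\sum_{j\in B}\zeta_j$. Then $Z$ has the same law as $\varepsilon_{|B|+1}=E[\varepsilon_{T_0}\mid\varepsilon^{|B|+1}]$.

Condition on $\mathcal C_{T_0+1}$, and let $k=(\kappa_{T_0+1}-\kappa_\infty)/\sigma$. If $k$ is finite, optimality and Jensen's inequality give
$$
E[I(W-k)]\ge E[(\varepsilon_{T_0}-k)^+]\ge E[(Z-k)^+]\ge E[I(Z-k)].
$$
If $k$ is infinite, $I$ is constant and $E[I(W-Z)]=0$. Multiplying by $\sigma$ and averaging gives $E[I\sigma(W-Z)]\ge0$.

Let $x_j=E[I\sigma\zeta_j]$, $x_{\rm pre}=\sum_{j=2}^{T_0}x_j$, and $y=\sum_{j>T_0}b_jx_j$. We have shown that
$$
x_{\rm pre}+y\ge\sum_{j\in B}x_j\quad\text{whenever }|B|\le T_0-1. \tag{11}
$$
Taking $B=\{2,\dots,T_0\}$ gives $y\ge0$. The vector $(b_j/\vartheta)_{j>T_0}$ has entries in $[0,1]$ and sum at most $T_0-1$. It is therefore a convex combination of indicators of admissible sets, and (11) gives $x_{\rm pre}+y\ge y/\vartheta$. Hence
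$$
0\le x_{\rm pre}+y\le\frac{x_{\rm pre}}{1-\vartheta}.
$$
Singletons in (11) now give $x_j\le x_{\rm pre}/(1-\vartheta)$. Combining this with $y\ge0$ gives $b_jx_j\ge-(T_0-1)x_{\rm pre}/(1-\vartheta)$ for $j>T_0$. Since $x_{\rm pre}=-D_{T_0+1,1}\le\Delta_{\rm pre}$ and $D_{T_0+1,t}=-D_{\infty,t}=\sum_{j=T_0+1}^tx_j$ for $t>T_0$, Condition RM follows. ∎
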